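# Interval-Refinement Framework for Exactly Simulating Algorithms with Gated Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms branch on comparisons of real numbers, whereas neural networks with continuous gates cannot. Hertrich and Sering asked whether this prevents small networks from computing exactly what efficient algorithms compute. Work on their question has concerned piecewise linear functions. We settle its nonlinear counterpart for networks with multiplicative gates. If a continuous function of $n$ variables is computed with $s$ arithmetic operations, square roots, and sign tests, then it is computed exactly by a network of size $O(n^3s)$ built from gated ReLU units and the continuous normalization $z\mapsto z/\sqrt{\|z\|}$. The converse holds with constant overhead, so this characterizes what such networks compute in polynomial size. For integer splines of fixed degree, we show that normalization is unnecessary and that a weakly polynomial evaluation algorithm suffices. We obtain exact polynomial-size networks for planning in Markov decision processes, optimal transport with variable costs and marginals, and the Lasso.

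## 1 Introduction

Neural networks are often designed to imitate algorithms. For example, value iteration networks imitate planning [20], and unrolled networks imitate sparse regression [7]. Such constructions approach the answer as they grow, but in general they do not reach it. Algorithms that do reach it, such as policy iteration, make discrete decisions. Their intermediate states are discontinuous in the input even when their output is continuous. Replacing each decision with a steep ramp leaves inputs on which the simulation is wrong.

Hertrich and Sering [10] studied this difficulty for ReLU networks. They constructed exact polynomial-size networks for minimum spanning trees and maximum flows, and asked whether other strongly polynomial algorithms can be made branch-free as well. ReLU networks restrict the question to piecewise linear functions. Thus, in their minimum-cost flow question, either the costs or the demands must be fixed. Current architectures also multiply features, for instance in gated units [19]. This leads to the following question: *once networks can multiply, does every continuous function with an efficient algorithm have a small exact network?*

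**Our contribution** is an affirmative answer in two settings. Theorem 1 treats arbitrary real-number algorithms, whose pieces may be algebraic functions separated by curved walls of exponential degree. It uses one normalization gate, which is continuous everywhere. The network keeps an interval containing the answer. It repeatedly reruns the algorithm at a tolerance set by the width of that interval. Every round that does not close the interval exhibits a new order of magnitude in the input, and a point of $\mathbb R^n$ has at most $n$ of these. Hence the answer is exact after $n+1$ rounds.

Theorem 2 treats polynomial pieces separated by hyperplanes. Here ordinary gated ReLU units suffice, and the algorithm only needs to work on rational inputs. Table 1 lists applications.

**Table 1.** Functions for which we obtain exact networks of polynomial size.

| Function | Real inputs | Pieces | Walls | Normalization |
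|---|---|---|---|---|
| Optimal value of a discounted MDP | Transitions, rewards | Rational | Curved | Used |
| Max-product matching | Edge weights | Monomials | Curved | Used |
| Optimal transport cost | Costs, marginals | Bilinear | Flat | Not used |
| Lasso solution, fixed design | Responses | Affine | Flat | Used |

### 1.1 Related work

**Exact networks for piecewise linear functions.** Following [10], Hertrich, Kober, and Loho [9] treated regular matroids. Very recent preprints address weighted matching and efficient linear optimization in general; see [21] and the works cited there. We regard the degree-one case of Theorem 2 as known. Our proofs do not use these results.

**Exact networks for piecewise polynomials.** Lai, Lim, and Liu [14] related ReLU transformers to splines. Lai and Lim [13] showed that splines on hyperplane partitions are max–min combinations of polynomials. Such a formula contains every piece, and the functions in Table 1 can have exponentially many pieces. The recent work [22] studies the depth needed for exact representation. We instead bound the size by the running time of an algorithm.

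**Techniques.** Lemma 1 is a form of the standard use of rapidly decreasing sequences as generic points (cf. [3]). Lemma 2 contains a Łojasiewicz-type inequality [4] and a quantitative form of the fact that the rank of a valuation is bounded by the transcendence degree. Theorem 2 uses the decomposition of Frank and Tardos [6], bit extraction [1], and a median to discard inexact copies, a device used for approximation in [16].

## 2 Preliminaries

Let $\rho(a)=\max\{0,a\}$ and $\operatorname{clip}(a;L,U)=\max\{L,\min\{a,U\}\}$. We write $\|\cdot\|$ for the Euclidean norm. Maxima, minima, absolute values, and clipping are expressed with $\rho$ and affine maps.

### 2.1 Networks and programs

A *gated network* is a directed acyclic graph whose gates are affine functions of at most two values, $\rho$, and products of two values. Its *size* is its number of nodes. These gates can be built from the ReGLU unit $(a,b)\mapsto a\rho(b)$ of [19], since $ab=a\rho(b)-a\rho(-b)$. A *normalized network* may also use the gate

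$$\nu:\mathbb R^2\to\mathbb R^2,\qquad \nu(z)=z/\sqrt{\|z\|},\qquad \nu(0)=0.$$

Every node of a normalized network is a continuous function on all of $\mathbb R^n$. Note that $\sqrt{|a|}$ is the first entry of $\nu(|a|,0)$.

A *program* of length $s$ is a sequence of $s$ instructions. Each is an input, a real constant, or one of $a\pm b$, $ab$, $a/b$, $\sqrt{|a|}$, and $\operatorname{sgn}a\in\{-1,0,1\}$ applied to earlier values. We set $a/0=0$. All $n$ inputs are counted, so $s\ge n$. Sign tests implement branching, and polynomial-time real-number algorithms unroll into programs of polynomial length [3].

**Assumption 1.** The set $K\subseteq\mathbb R^n$ is a closed polyhedron, possibly $\mathbb R^n$. The function $f:K\to\mathbb R$ is continuous and is computed on $K$ by a program of length $s$.

### 2.2 Background on semialgebraic sets

We call $T\subseteq\mathbb R^\ell$ *$k$-definable* if it is the projection of a subset of $\mathbb R^{\ell+k}$ given by a finite Boolean combination of sign conditions on polynomials of degree at most four.

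**Proposition 1** ([2, Theorem 14.16], one quantifier block). *A $k$-definable set in $\mathbb R^\ell$ is a finite Boolean combination of sign conditions on polynomials of degree $2^{O(k)}$. If the original coefficients are $\beta$-bit integers, the new ones are integers with $\beta2^{O(k\ell)}$ bits.*

For $N\ge2$ and $0<\varepsilon<1$, define

$$H_\ell(N,\varepsilon)=\{u\in\mathbb R^\ell \mid 0<u_1\le\varepsilon,\ \ 0<u_{i+1}\le u_i^N\text{ for }i<\ell\}.$$

This set shrinks when $N$ increases or $\varepsilon$ decreases. We prove the following dichotomy in Appendix A.

**Lemma 1.** *For every $k$-definable $T\subseteq\mathbb R^\ell$, there are $N=2^{O(k)}$ and $\varepsilon>0$ such that $H_\ell(N,\varepsilon)$ is contained in $T$ or disjoint from $T$. For $\beta$-bit integer coefficients, we can take $\log(1/\varepsilon)=\beta2^{O(k\ell)}$.*

## 3 Interval-refinement framework and its applications

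**Theorem 1.** *Under Assumption 1, the following hold.*

1. *A normalized network of size $O(n^3s)$ equals $f$ at every point of $K$.*
2. *If the constants of the program and the coefficients defining $K$ are integers, a normalized network for $f$ with rational weights can be constructed in deterministic polynomial time.*

Conversely, each network gate takes $O(1)$ program instructions. Thus, **a family of functions has polynomial-size normalized networks if and only if its members are continuous and have polynomial-length programs.** Vector-valued functions are handled entry by entry.

### 3.1 Freezing the branches

We first remove divisions by storing each value as $P/Q$ with $Q>0$. Sums and products are treated as usual. For the other operations, we use

$$\frac1{P/Q}=\frac{PQ}{P^2+1-(\operatorname{sgn}P)^2},\qquad \sqrt{|P/Q|}=\frac{\sqrt{|PQ|}}{Q},\qquad \operatorname{sgn}(P/Q)=\operatorname{sgn}P.$$

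This gives a division-free program of length $O(s)$ that outputs $P$ and $Q>0$ with $f=P/Q$. We append the test $\operatorname{sgn}Q$ and let $m$ be the total number of tests.

For $\sigma\in\{-1,0,1\}^m$, replace the result of each test $j$ with $\sigma_j$. Let $g_j^\sigma(x)$ be the argument of test $j$ in this frozen program. Let $P^\sigma$ and $Q^\sigma=g_m^\sigma$ be its outputs. These functions are continuous, and $g_j^\sigma$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{j-1}$. By induction over the tests, every $x\in K$ satisfies

$$\operatorname{sgn}g_j^\sigma(x)=\sigma_j\ \text{ for all }j\quad\Longrightarrow\quad \sigma_m=1\ \text{ and }\ f(x)=P^\sigma(x)/Q^\sigma(x).\tag{1}$$

Let $\mathcal G$ be the finite family of all $g_j^\sigma$. The next lemma bounds $f$, makes (1) robust, and limits the number of orders of magnitude.

**Lemma 2.** *There are a power of two $N=2^{O(ns)}$, $N\ge2$, and $\varepsilon\in(0,1/4]$ with the following properties. In (a) and (b), let $x\in K$, $0<\theta\le\varepsilon$, and $\|x\|\le1/\theta$.*

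*(a) We have $|f(x)|<\theta^{-N}$.*

*(b) Suppose that $\sigma_jg_j^\sigma(x)\ge\theta$ whenever $\sigma_j\ne0$, and $|g_j^\sigma(x)|\le\theta^N$ whenever $\sigma_j=0$. Then $\sigma_m=1$ and $|f(x)-P^\sigma(x)/Q^\sigma(x)|<\theta$.*

*(c) There are no $x\in\mathbb R^n$ and $g_1,\dots,g_{n+1}\in\mathcal G$ with $(|g_1(x)|,\dots,|g_{n+1}(x)|)\in H_{n+1}(N,\varepsilon)$.*

*Proof.* The graph of a program is described by one variable per instruction and sign conditions of degree at most four. For each claim, we define a set that cannot contain any $H_\ell(N,\varepsilon)$. Lemma 1 then shows that it is disjoint from a suitable one.

(a) Take the pairs $(\theta,v)$ for which some $x\in K$ has $\theta^2\|x\|^2\le1$ and $v^2f(x)^2\ge1$. This set is $O(s)$-definable. For fixed $\theta>0$, it omits all small $v>0$, because $f$ is bounded on compact subsets of $K$. Hence it is disjoint from $H_2(N,\varepsilon)$. Considering the point $(\theta,\theta^N)$ gives (a).

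(b) Fix $\sigma$. For $\theta>0$, let $X_\theta$ consist of the $x\in K$ satisfying the following three conditions:

- $\|x\|\le1/\theta$;
- $\sigma_jg_j^\sigma(x)\ge\theta$ whenever $\sigma_j\neq0$;
- $\sigma_m\ne1$ or $|f(x)Q^\sigma(x)-P^\sigma(x)|\ge\theta Q^\sigma(x)$.

Since $f$ is continuous, $X_\theta$ is compact. Take the $O(s)$-definable set of pairs $(\theta,v)$ for which some $x\in X_\theta$ has $|g_j^\sigma(x)|\le v$ whenever $\sigma_j=0$.

Suppose that, for a fixed $\theta$, this set contained pairs with arbitrarily small $v>0$. Compactness would give $x\in X_\theta$ with $g_j^\sigma(x)=0$ whenever $\sigma_j=0$. Then (1) would contradict the third condition. Hence the set is disjoint from $H_2(N,\varepsilon)$, and the point $(\theta,\theta^N)$ gives (b).

(c) The image of $x\mapsto(|g_1(x)|,\dots,|g_{n+1}(x)|)$ is $O(ns)$-definable. It has empty interior, since semialgebraic maps do not increase dimension [4, Section 2.8]. It therefore cannot contain $H_{n+1}(N,\varepsilon)$.

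Only finitely many sets were used, so we can choose common values of $N$ and $\varepsilon$. ∎

We decrease $\varepsilon$, if necessary, so that every constant of the program has absolute value at most $1/\varepsilon$.

### 3.2 Refining an interval

For $\eta>0$, define the soft sign

$$S_\eta(a)=\frac{\rho(a-\eta)-\rho(a-2\eta)-\rho(-a-\eta)+\rho(-a-2\eta)}{\eta}.$$

It equals $0$ if $|a|\le\eta$ and equals $\operatorname{sgn}a$ if $|a|\ge2\eta$.

> **Algorithm 1** (interval refinement on input $x\in K$)
>
> Set $\kappa=\varepsilon/(1+\|x\|^2)$, $w=\kappa^{N+1}/2$, and $[L,U]=[-\kappa^{-N},\kappa^{-N}]$.
>
> For $k=1,\dots,n+1$, perform the following steps if $L<U$.
>
> 1. Set $t=w(U-L)$ and $\eta=t^{N^{3k}}$.
> 2. Run the division-free program with $S_\eta$ in place of $\operatorname{sgn}$. Let $a_1,\dots,a_m$ be the arguments of the tests, and let $\tilde P$ be the resulting numerator.
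> 3. Set $v=\max_j\rho(\min\{|a_j|,\,4\eta-|a_j|\})$.
> 4. Set $y=\operatorname{clip}(\tilde P/\max\{a_m,\eta\};L,U)$ and $R=v^{1/N}+(U-L)\,\rho(2v/\eta^N-1)$.
> 5. Replace $(L,U)$ with $(\max\{L,y-R\},\min\{U,y+R\})$.
>
> Return $L$.

The number $v$ measures how much the soft tests may have distorted the computation. It is converted into a valid error radius $R$, even if a test falls on a ramp of $S_\eta$.

**Lemma 3.** *Algorithm 1 maintains $f(x)\in[L,U]$ and ends with $L=U$.*

*Proof.* **Validity.** The initial interval contains $f(x)$ by Lemma 2(a) with $\theta=\kappa$. The intervals are nested. Thus every executed round has $0<\eta\le t\le\kappa\le\varepsilon$, and $\|x\|\le1/\kappa$.

If $v\ge\eta^N$, then $R\ge U-L$ and the interval is unchanged. Suppose that $v<\eta^N$. By Step 3, each $j$ satisfies $|a_j|\le v$ or $|a_j|>2\eta$. Hence the soft signs form a vector $\sigma\in\{-1,0,1\}^m$, and we have $a_j=g_j^\sigma(x)$ and $\tilde P=P^\sigma(x)$.

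We apply (1) if $v=0$, and Lemma 2(b) with $\theta=v^{1/N}<\eta$ otherwise. In both cases $\sigma_m=1$, so $a_m>2\eta$, and $|f(x)-\tilde P/a_m|\le v^{1/N}$. Clipping to an interval containing $f(x)$ does not increase the error. Thus $|f(x)-y|\le R$.

**Termination.** Suppose that the final interval has positive width. Then all rounds are executed. Let $t_k$ and $\eta_k$ be the values in round $k$. We find numbers $u_k\in\{|g(x)|\mid g\in\mathcal G\}$ such that

$$0<u_k<4\eta_k\quad(k\le n+1),\qquad 4\eta_{k+1}\le u_k^N\quad(k\le n).\tag{2}$$

*Case 1: some test in round $k$ has $\eta_k^N/2<|a_j|<4\eta_k$.* Take the first such $j$ and let $u_k=|a_j|$. All earlier soft signs belong to $\{-1,0,1\}$, so $a_j=g(x)$ for some $g\in\mathcal G$. Since $t_{k+1}\le t_k$ and $N^3-2\ge N^2+N$,

$$4\eta_{k+1}\le4\eta_k^{N^3}\le\eta_k^{N^2+N}\le(\eta_k^N/2)^N\le u_k^N.$$

*Case 2: there is no such test.* Then all soft signs belong to $\{-1,0,1\}$, $v\le\eta_k^N/2$, and $R=v^{1/N}$. The new interval has positive width, so $v>0$. Moreover, $v=|a_j|$ for some $j$. Let $u_k=v$. We have $t_{k+1}\le2wR\le v^{1/N}$, and hence

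$$4\eta_{k+1}\le4v^{N^{3k+2}}\le v^N.$$

This proves (2). It follows that $u_1<4\varepsilon^{N^3}\le\varepsilon$ and $0<u_{k+1}\le u_k^N$ for all $k\le n$. This contradicts Lemma 2(c). ∎

### 3.3 Implementation with continuous gates

Algorithm 1 still tests whether $L<U$, and it divides by numbers that vanish with $t$. However, its updates also vanish with $t$. The next lemma shows that this is enough.

**Lemma 4.** *Consider a computation with $S$ instructions, each a constant or one of $+,-,\times,/,\sqrt{|\cdot|},\rho$. Suppose that a normalized network supplies its inputs and a number $t$, with $t\in[0,1/2]$ on $K$. Let $E$ be a power of two. Assume the following at every $x\in K$ with $t>0$:*

- *all inputs and constants have absolute value at most $t^{-E}$;*
- *all divisors are at least $t^E$;*
- *the result $h$ satisfies $|h|\le t$.*

*Then $O(S+\log E)$ further gates compute, on $K$, the function equal to $h$ where $t>0$ and to $0$ where $t=0$.*

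*Proof.* For $c\ge0$, put $\bar a=\operatorname{clip}(a;-c,c)$, and let $\delta(a,c)$ be the first entry of $\nu(\bar a,\sqrt{|c^2-\bar a^2|})$. This takes $O(1)$ gates. We have $\delta(a,0)=0$, and $\delta(a,c)=a/\sqrt c$ whenever $c>0$ and $|a|\le c$. Consequently,

$$\operatorname{div}(a,c):=\delta(\delta(a,c),c)=a/c\qquad\text{if }0<c\le1\text{ and }|a|\le c^{3/2}.\tag{3}$$

Suppose that $t>0$. Starting from the bound $t^{-E}\ge2$, each instruction at most squares the bound on all values. Thus all values have absolute value at most $t^{-F}$, where $F=2^SE$.

Compute $\tau=t^{8F}$ by repeated squaring, and store each value $u$ as $\tau u$. Inputs and constants are multiplied by $\tau$. Addition, subtraction, and $\rho$ act directly on stored values. For the other operations, use

$$\tau\sqrt{|u|}=\sqrt{|\tau\cdot\tau u|},\qquad \tau uu'=\operatorname{div}(\tau u\cdot\tau u',\tau),\qquad \tau u/u'=\operatorname{div}(\tau\cdot\tau u,\tau u').$$

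In both uses of $\operatorname{div}$, the first argument has absolute value at most $t^{14F}$, and the second lies in $[t^{9F},1]$. Hence (3) applies.

It remains to recover $h$ from $\tau h$. Since $|h|\le1$, we can apply $\delta(t^eh,t^e)=t^{e/2}h$ for $e=8F,4F,\dots,2$. This gives $th$. Since $|h|\le t$, the final step $\delta(th,t^2)$ returns $h$. If $t=0$, this final step returns $0$ regardless of its first argument. The number of gates is $O(S+\log F)=O(S+\log E)$. ∎

*Proof of Theorem 1.* The first entry of $\nu(1,\|x\|)$ is $(1+\|x\|^2)^{-1/4}$, and $1/\kappa$ is a polynomial in $x$. Hence $w$, $1/w$, and the initial interval take $O(n+\log N)$ gates.

In round $k$, compute $t$, $\eta$, and $\eta^N$ with $O(k\log N)$ gates. Let $[L',U']$ denote the updated interval. Steps 2–5 compute $w(L'-L)$ and $w(U-U')$ from $x,L,U,w,\eta,\eta^N$ with $O(s+\log N)$ instructions. Both results lie in $[0,t]$ by Lemma 3.

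Put $E=N^{3k+1}$. Every divisor is at least $\eta^N=t^E$. All inputs and constants have absolute value at most $\kappa^{-N}\le t^{-E}$. Lemma 4 therefore computes both results with $O(s+k\log N)$ gates, and it returns zero if $L=U$. Multiplication by $1/w$ gives the required updates in either case.

By Lemma 3, the resulting network computes $f$. Its size is

$$\sum_{k=1}^{n+1}O(s+k\log N)=O(n^3s).$$

For $\beta$-bit integer data, Lemma 1 allows $\varepsilon=2^{-2^p}$ with $p$ a fixed polynomial in $s$ and $\beta$. We generate $\varepsilon$ and $1/\varepsilon$ inside the network by squaring. The construction needs only the program and the numbers $p$ and $\log N$, so it runs in polynomial time. ∎

### 3.4 Planning and max-product matching

**Markov decision processes.** Fix a rational discount factor $\gamma\in(0,1)$, and consider MDPs with $n_S$ states and $n_A$ actions per state. The input consists of all transition probabilities and rewards, so $K$ is a polyhedron.

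The optimal value of a state is continuous. Indeed, it is the maximum over finitely many policies $\pi$ of an entry of $(I-\gamma P_\pi)^{-1}r_\pi$. Howard's policy iteration terminates within $O\big(\frac{n_Sn_A}{1-\gamma}\log\frac{n_S}{1-\gamma}\big)$ improvement steps [8]. Each step solves a linear system and compares action values. Theorem 1 gives the following.

**Corollary 1.** *A normalized network of size $\operatorname{poly}(n_S,n_A,1/(1-\gamma))$ maps every such MDP to its exact optimal value function.*

**Max-product matching.** For a nonnegative square matrix $x$, the value $\max_\pi\prod_i x_{i\pi(i)}$ over permutations $\pi$ is continuous. To compute it, we delete the zero entries and return zero if no perfect matching remains. Otherwise, we run the Hungarian method with multiplication and division in place of addition and subtraction. Hence this function also has exact normalized networks of polynomial size.

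## 4 Splines without normalization

Write $\hat x=(1,x)$. Consider the hyperplanes $a\cdot\hat x=0$ for all nonzero $a\in\mathbb Z^{n+1}$ with $\|a\|_\infty\le2^b$. We call the connected components of their complement *chambers*.

For $D\ge1$, a *$(D,b)$-spline* is a continuous function $f:\mathbb R^n\to\mathbb R$ that agrees on each chamber with a rational polynomial of degree at most $D$. It is *integer* if these polynomials have integer coefficients. Let $\mu=\binom{n+D}{D}$.

**Theorem 2.** *There is $\ell=\operatorname{poly}(n,b,D)$ with the following property. Let $f$ be a $(D,b)$-spline, and let $C$ be a Boolean circuit that evaluates $f$ exactly at rational points of encoding length at most $\ell$. In deterministic time $\operatorname{poly}(n,b,\mu,|C|)$, we can construct the following.*

1. *A normalized network equal to $f$ on $\mathbb R^n$.*
2. *If $f$ is integer, ReLU networks $h_{j,\alpha}$ with integer weights such that, for every $x\in\mathbb R^n$,*

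$$f(x)=\operatorname*{median}_{1\le j\le2(n+1)^2+1}\ \sum_{|\alpha|\le D-1}x^\alpha h_{j,\alpha}(x).\tag{4}$$

Formula (4) is a gated network. For $D=2$, it has a single layer of products. It can also be evaluated at rational points in time polynomial in their encoding length and its own. Thus, for fixed $D$ and polynomial $b$, an integer spline has a representation (4) of polynomial encoding length if and only if it has polynomial-size Boolean evaluation circuits.

*Proof sketch.* We decompose $\hat x$ into integer directions at decreasing scales. Each direction improves our guess of the polynomial piece at $x$. By continuity, consecutive guesses differ by a combination of linear forms that are as small as the current scale. A ReLU network can multiply such a form by an integer computed at that scale. The decomposition can fail when a comparison falls on a ramp. We choose the ramps so that most copies succeed on every input. Appendix B gives the complete proof. ∎

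**Optimal transport.** For real costs $c$ and real vectors $p,q$, put $p^+=\rho(p)$ and $q^+=\rho(q)$ entrywise. Define

$$f(c,p,q)=\min\Big\{\langle c,\pi\rangle \;\Big|\; \pi\ge0,\ \ \pi\mathbf1\le p^+,\ \ \pi^\top\mathbf1\le q^+,\ \ \textstyle\sum_{ij}\pi_{ij}=\min\{\mathbf1^\top p^+,\mathbf1^\top q^+\}\Big\}.$$

For probability vectors $p,q$, this is the optimal transport cost. The linear program is always feasible and bounded. Its value is continuous, since a nonempty polytope with a fixed constraint matrix depends continuously on the right-hand side. The constraint matrix is the incidence matrix of two laminar families and is therefore totally unimodular [18].

On a chamber with $b=1$, each basic solution is thus linear in $(p,q)$, with integer coefficients of absolute value at most two. Each reduced cost is a $\{0,\pm1\}$-combination of $c$. One basis is therefore optimal throughout the chamber, and $f$ is an integer $(2,1)$-spline. Linear programming evaluates it in polynomial time.

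**Corollary 2.** *A polynomial-size gated network with one layer of products computes the exact optimal transport cost from the costs and both marginals. With one more layer of products, it computes the squared 2-Wasserstein distance between two weighted point clouds from their positions and weights.*

**Lasso.** Fix a rational matrix $X$ of full column rank. The minimizer of $\frac12\|y-X\beta\|^2+\|\beta\|_1$ is continuous in $y$. For each sign pattern of $\beta$, the optimality conditions give an affine formula that is valid on a polyhedron. By Cramer's rule, its inequalities have polynomial encoding length. Each entry of the minimizer is thus a $(1,b)$-spline with polynomial $b$. Convex quadratic programming evaluates it in polynomial time [12]. Theorem 2(1) gives an exact normalized network of size polynomial in the encoding length of $X$.

## 5 Whether to normalize or not

The full normalization $z/\|z\|$ contains the sign function and would make Theorem 1 trivial, at the price of discontinuous gates. On the other hand, no collection of differentiable gates can replace $\nu$. This includes softmax and layer normalization with a positive offset.

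**Proposition 2.** *Let $f(x,y)=xy/(x+y)$ on $[0,1]^2$, with $f(0,0)=0$. This function is continuous and has a program of constant length. No finite network of ReLU gates and differentiable gates computes it.*

*Proof.* Every node of such a network has a one-sided directional derivative at the origin that is piecewise linear in the direction. This follows by induction. A differentiable gate takes a linear combination of the derivatives of its inputs. A ReLU gate keeps the derivative, sets it to zero, or applies $\rho$ to it.

Since $f$ is positively homogeneous, its directional derivative at the origin is $f$ itself. On $x+y=1$, this equals $x(1-x)$, which is not piecewise linear. ∎

Thus Theorem 1 needs a gate with a singularity beyond that of ReLU. It shows that the single gate $\nu$ suffices for all continuous functions computed by programs. For polynomial pieces with curved walls, whether gated networks suffice at *any* size is the Pierce–Birkhoff problem (see [13, 14]), which we do not address.

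## 6 Conclusion

We have shown that branching saves at most a polynomial factor in computing a continuous function, when compared with normalized gated networks. For integer splines of fixed degree, ordinary gated networks match even weakly polynomial algorithms.

These results concern exact representation. The networks are deep, use numbers of very different magnitudes, and come with no guarantee on numerical stability or training. Theorem 1 also requires a real-number algorithm, so it does not cover general linear programming with the constraint matrix as an input. Extending it to programs with exponentials and logarithms would require a replacement for Lemma 1.

# Appendix

## A Proof of Lemma 1

Describe $T$ as in Proposition 1. Let $\Delta\ge1$ bound the degrees, and take $N>\Delta$. Consider a nonzero polynomial $\sum_\alpha c_\alpha u^\alpha$ in the description. Let $\alpha$ be its lexicographically smallest exponent vector, comparing the last coordinate first.

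Let $\alpha'$ be another of its exponent vectors, and let $i$ be the last coordinate where they differ. Then $\alpha'_i>\alpha_i$. For $u\in H_\ell(N,\varepsilon)$ and $i\ge2$, we have

$$u^{\alpha'}/u^\alpha\le u_i\,u_{i-1}^{-\Delta}\le u_{i-1}^{N-\Delta}\le\varepsilon.$$

For $i=1$, the ratio is at most $u_1\le\varepsilon$. Thus the polynomial has the sign of $c_\alpha$ throughout $H_\ell(N,\varepsilon)$ whenever $\varepsilon\sum_{\alpha'}|c_{\alpha'}|<|c_\alpha|$.

Choose $\varepsilon$ so that this holds for all the polynomials. Membership in $T$ is then constant on $H_\ell(N,\varepsilon)$. If the coefficients are integers with $\beta'$ bits, any $\varepsilon<2^{-\beta'}(\Delta+1)^{-\ell}$ suffices. Proposition 1 gives the stated bounds. ∎

## B Proof of Theorem 2

Put $d=n+1$, $A=d2^b$, and $\bar q=2^{d^2}(4A)^d$. We index coordinates by $0,\dots,n$. Let $\mathcal A$ be the set of nonzero $a\in\mathbb Z^d$ with $\|a\|_\infty\le2^b$. We use two polynomial-time algorithms.

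- Given $\xi\in\mathbb Q^d$, one can find $z\in\mathbb Z^d$ and an integer $1\le q\le\bar q$ with $\|q\xi-z\|_\infty\le1/(4A)$ [15, (1.39)].
- Given an integer $d\times k$ matrix $Z$ of rank $k$, one can find a unimodular matrix $W$ such that the last $d-k$ rows of $WZ$ vanish [11].

### B.1 Decomposing the input and the polynomial

**Directions.** Let $x_1=\hat x$ and $t_k=\|x_k\|_\infty$. While $t_k>0$, take a rational vector $\xi_k$ with

$$\|\xi_k-x_k/t_k\|_\infty\le1/(4A\bar q).\tag{5}$$

Apply the first algorithm to $\xi_k$ to obtain $(q_k,z_k)$, and set

$$x_{k+1}=q_kx_k-t_kz_k.\tag{6}$$

Then $t_{k+1}\le t_k/(2A)$ and $\|z_k\|_\infty\le\bar q$.

If an entry of $x_k/t_k$ belongs to $\{0,\pm1\}$, the corresponding entry of $x_{k+1}/t_k$ is an integer of absolute value less than one. It is therefore zero. Thus the supports strictly decrease, and $x_{r+1}=0$ for some $r\le d$. Moreover, $z_k$ is nonzero at a coordinate where all later $z_j$ vanish. Hence $z_1,\dots,z_r$ are linearly independent. Let $V_k=\operatorname{span}(z_1,\dots,z_k)$ and $V_0=\{0\}$.

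For $a\in\mathcal A$, we have $|a\cdot x_{k+1}|\le t_k/2$. By (6), the sign of $a\cdot\hat x$ is the first nonzero sign among $a\cdot z_1,\dots,a\cdot z_r$. It is zero if all of these vanish.

**Pieces.** List the vectors $z_1,\dots,z_k,e_0,\dots,e_n$, where the $e_i$ are the unit vectors. Let $w_k$ be their sum with weights $M^{k+d-1},\dots,M,1$, where $M=A\bar q+2$. For $a\in\mathcal A$, the number $a\cdot w_k$ is a nonzero integer. Its sign is the first nonzero sign along this list.

Taking $a=e_0$ and using $\hat x_0=1$ shows that $(w_k)_0>0$. Thus $w_k/(w_k)_0$ determines a chamber. Let $p_k$ be the polynomial of $f$ on this chamber, homogenized to degree $D$. Set $p_0=0$.

We can compute $p_k$ with $\mu$ calls to $C$. The points $2AD\,w_k+(0,\gamma)$, for $\gamma\in\mathbb Z_{\ge0}^n$ with $|\gamma|\le D$, determine the same chamber as $w_k$. After division by their common zeroth entry, they form a simplex grid, on which interpolation of degree $D$ is unique [5]. Their encoding length is $\operatorname{poly}(n,b,D)$, and this defines $\ell$.

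For each $a\in\mathcal A$, the number $a\cdot\hat x$ is zero or has the sign of $a\cdot w_r$. Hence $x$ lies in the closure of the last chamber, and continuity gives

$$f(x)=p_r(\hat x)=\sum_{k=1}^r(p_k-p_{k-1})(\hat x).\tag{7}$$

**Proof of Theorem 2(1).** A program can obtain (5) by binary search. It can simulate the Boolean computations above, perform (6), and evaluate $p_r(\hat x)$. This program has polynomial length and integer constants, so Theorem 1(2) applies. ∎

**Small factors.** From now on, assume that $f$ is integer. We claim that $p_k-p_{k-1}$ vanishes on $V_{k-1}$. This is clear for $k=1$.

For $k\ge2$, every hyperplane separating $w_{k-1}$ from $w_k$ has a normal $a$ orthogonal to $z_1,\dots,z_{k-1}$. A generic segment between the two chambers crosses only such hyperplanes, one at a time. At each crossing, the adjacent polynomials agree on a relatively open part of the hyperplane. The difference of their homogenizations is therefore divisible by the linear form with coefficients $a$. Summing over the crossings proves the claim.

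Apply the second algorithm to $(z_1,\dots,z_k)$ to obtain $W_k$, with $W_0=I$. Let $B_k$ consist of the last $d-k$ rows of $W_k$. Then $\ker B_k=V_k$.

In the unimodular coordinates given by $W_{k-1}$, every monomial of a polynomial vanishing on $V_{k-1}$ contains one of the last $d-k+1$ variables. We apply this to $p_k-p_{k-1}$ and to the rows of $B_k$. Writing $y_k=B_k\hat x$, we obtain

$$(p_k-p_{k-1})(\hat x)=\sum_{|\alpha|\le D-1}x^\alpha\,(c_{k,\alpha}\cdot y_{k-1}),\qquad y_k=J_ky_{k-1}.\tag{8}$$

Here the vectors $c_{k,\alpha}$ and the matrix $J_k$ are integer. They are computed from $z_1,\dots,z_k$ in time $\operatorname{poly}(n,b,\mu,|C|)$.

By (6), $y_{k-1}=B_{k-1}x_k/(q_1\cdots q_{k-1})$. Hence

$$\|y_{k-1}\|_\infty\le\Lambda t_k\tag{9}$$

for a fixed integer $\Lambda\ge1$ of polynomial bit length. By (7) and (8),

$$f(x)=\sum_{|\alpha|\le D-1} x^\alpha h_\alpha,\qquad\text{where}\quad h_\alpha=\sum_{k=1}^rc_{k,\alpha}\cdot y_{k-1}.\tag{10}$$

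### B.2 One trial as a ReLU network

We build $d$ stages that attempt to compute the $h_\alpha$. Stage $k$ first computes $t_k=\|x_k\|_\infty$.

**Bits.** Stage $k$ stores a bit $\beta$ as $t_k\beta$. We scale the usual simulation of Boolean circuits [17]: conjunction is a minimum, and negation is subtraction from $t_k$. A bit from an earlier stage is converted by taking its minimum with $t_k$. Hence the stage can perform all the Boolean computations of Section B.1 once it has the bits of $\xi_k$.

**Multiplication by integers.** If $|u|\le\Lambda t_k$, then

$$\beta u=\operatorname{clip}(u;-\Lambda t_k\beta,\Lambda t_k\beta).$$

Using binary expansions, the stage can multiply such a $u$ by any signed integer that it has computed. This applies to $t_k$, to the entries of $x_k$, and by (9) to the entries of $y_{k-1}$. Thus the stage computes $x_{k+1}$, $y_k$, and its terms in (10).

**Reading the bits.** Let $\lambda$ be the least integer with $2^{1-\lambda}\le1/(4A\bar q)$. Fix $0<\omega\le2^{-\lambda}$ with $1/\omega$ an integer. Write $t=t_k$, and let $u_0$ be an entry of $x_k$. For $i=0,\dots,\lambda-1$, compute

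$$b_i=\rho(u_i/\omega-t)-\rho(u_i/\omega-2t),\qquad u_{i+1}=2u_i-2b_i+t.$$

We say that the trial *fails* if $\omega t<u_i<2\omega t$ ever occurs. Otherwise, $b_i=t\beta_i$, where $\beta_i=0$ if $u_i\le\omega t$ and $\beta_i=1$ if $u_i\ge2\omega t$. Induction then gives $|u_i|\le(1+2^i\omega)t\le2t$. For $t>0$, it follows that

$$\Big|\frac{u_0}{t}-\sum_{i<\lambda}(2\beta_i-1)2^{-i-1}\Big|=2^{-\lambda}\frac{|u_\lambda|}{t}\le2^{1-\lambda}.$$

This supplies $\xi_k$ satisfying (5).

If $t_k=0$, all stored bits and all their products are zero. That stage and all later stages contribute zero. Thus a trial that does not fail outputs numbers $h_\alpha$ satisfying (10).

### B.3 Most trials succeed

Up to and including the first failure, each $t_k$ and each $u_i$ equals $a\cdot\hat x$ for some $a\in\mathbb Z^d$ with

$$\|a\|_1\le G:=2^{\lambda+1}(2\bar q)^d.$$

Indeed, $t_k$ is an entry of $x_k$ up to sign, and (6) multiplies the coefficient bound by at most $2\bar q$. Reading bits multiplies it by at most $2^{\lambda+1}$. The bound $G$ does not depend on $\omega$.

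Fix $x$, and let $Y$ be the finite set of nonzero values $|a\cdot\hat x|$ with $a\in\mathbb Z^d$ and $\|a\|_1\le G$. Put $\Gamma=(d+1)!\,G^d$.

There is no sequence of $d+1$ members of $Y$ in which each is at most $1/\Gamma$ times its predecessor. To see this, note that the corresponding $d+1$ vectors satisfy a nontrivial integer relation. By Cramer's rule, its coefficients can be chosen with absolute value at most $d!\,G^d$. On evaluating the relation at $\hat x$, the first nonzero term would exceed the sum of the others in absolute value, which is impossible.

Choosing members of $Y$ greedily from the largest, we cover $Y$ by at most $d$ intervals of the form $(m/\Gamma,m]$. All ratios of two members of $Y$ therefore lie in at most $d^2$ open intervals, each with endpoint ratio $\Gamma^2$.

Run trial $j$ with $\omega_j=\Gamma^{-3j}$, for $j=1,\dots,2d^2+1$. If it fails, its first failure gives such a ratio in $(\omega_j,2\omega_j)$. Ratios from different trials differ by a factor greater than $\Gamma^3/2\ge\Gamma^2$. They therefore lie in different intervals, and at most $d^2$ trials fail.

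For every $x$, a strict majority of the trials thus satisfies (10), and their median is $f(x)$. A sorting network of minima and maxima computes this median. All weights are integers of polynomial bit length, and the construction takes polynomial time. This proves Theorem 2(2). ∎
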